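\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{keyremark}[theorem]{Key Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\arcsec}{arcsec}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\title{A short proof of the convergence rates of cutting-plane iterations for the numerical radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

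\begin{document}
\maketitle

\begin{abstract}
Mitchell determined the local convergence rates of two cutting procedures for computing the numerical radius: Uhlig's cut and his own optimal cut. He calculated them for a circular field of values and passed to general matrices by an informal osculation argument. We give a shorter proof that applies to general matrices directly. Each procedure obeys an exact one-line recursion in the support function of the field of values, from which both convergence and the rate can be read off. The same recursions show that Uhlig's cuts reach a corner in finitely many steps, and they locate the curvature at which his cuts begin to leave additional corners to be refined.
\end{abstract}

\medskip
\noindent
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_{\max}(\cdot)$ for the largest eigenvalue of a Hermitian matrix, and $\iu$ for the imaginary unit. The relation $x_k\sim y_k$ means $x_k/y_k\to1$. A sequence $x_k\to x$ converges \emph{Q-linearly with rate} $q\in(0,1)$ if $|x_{k+1}-x|/|x_k-x|\to q$.

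\section{Introduction}

For $A\in\C^{n\times n}$, solutions of the recurrence $x_{k+1}=Ax_k$ can grow for a long time even when they eventually decay. One way to bound this growth is through the \emph{field of values} and the \emph{numerical radius},
\begin{equation}
 W(A)\coloneqq\{x^*Ax : x\in\C^n,\ \|x\|=1\},
 \qquad
 r(A)\coloneqq\max_{z\in W(A)}|z|,
\end{equation}
since $\|A^k\|\le 2r(A)^k$; see \cite{Pea66,HJ91}.

In 1978, Johnson showed how to enclose $W(A)$ in polygons, at the price of one Hermitian eigenvalue problem per side \cite{Joh78}. Mengi and Overton gave a level-set method for $r(A)$ in 2005 \cite{MO05}. Four years later, Uhlig returned to polygons, with the rule of always cutting off a corner of largest modulus \cite{Uhl09}. The speed of this rule was explained by Mitchell \cite{Mit23}, who also introduced a second rule, the \emph{optimal cut}. Suppose that $r(A)$ is attained at a point where the boundary $\partial W(A)$ has radius of curvature $\mu\, r(A)$. Mitchell's main results \cite[Theorems~4.8, 4.9, and~5.4]{Mit23} are the local Q-linear rates
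\begin{equation}\label{eq:rates}
 \frac{\mu}{2},\qquad \frac{\mu^2}{4},\qquad\text{and}\qquad \frac{2(1-\sqrt{1-\mu})}{\mu}-1,
\end{equation}
for, in this order, the angles of Uhlig's cuts, the moduli of the resulting corners, and the angles of optimal cuts.

The only earlier proof of \eqref{eq:rates} that we know of is Mitchell's. It is carried out for a model matrix whose field of values is a disk. For the optimal cut, it solves a quadratic equation for a tangent length, inserts the root into a recursion involving the arctangent of a quotient, proves convergence in a separate lemma, and ends with a chain of small-angle substitutions. General matrices are covered by arguing, without an estimate, that $\partial W(A)$ may be replaced by its osculating circle \cite[Key Remark~4.5]{Mit23}, and by numerical experiments.

Our proof keeps track of supporting lines only, and never computes a tangent length. Every such line touches exactly one of the model disks, whose radius $m(\phi)$ depends on the angle $\phi$ of the line and tends to $\mu$. The line also cuts a chord, of half-angle $\alpha(\phi)$, from the circle $|z|=r(A)$. In these terms, Uhlig's cut and the optimal cut are exactly
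\[
 \tan\phi_{k+1}=m(\phi_k)\tan\tfrac12\phi_k
 \qquad\text{and}\qquad
 \phi_{k+1}+\alpha(\phi_{k+1})=\phi_k-\alpha(\phi_k),
\]
and \eqref{eq:rates} follows on dividing by $\phi_k$. The second identity replaces the whole optimal-cut calculation described above. As both hold for $A$ itself, no transfer from a model is needed.

The ingredients have precedents. For constant $m$, the first recursion is \cite[Lemma~4.7]{Mit23}. The limit $m(\phi)\to\mu$, which we prove directly, is a pointwise form of the classical formula for the radius of curvature in terms of the support function; see \cite[section~3]{SW18}. Describing a chord by its normal angle and half-angle is standard for circular billiards; see, e.g., \cite[section~4.2]{BST24}. Finally, successive optimal cuts form a Poncelet chain, a construction with a long history in the study of fields of values \cite{GW03}. Such chains between two tangent conics are treated by Flatto \cite{Fla09} and by Dragovi\'c and Radnovi\'c \cite{DR25}. The latter prove convergence to the point of tangency by monotonicity, as Mitchell does and we do, and an expression of the same form as \eqref{eq:q} below occurs in their closure condition \cite[Proposition~2.1 and proof of Theorem~2.7]{DR25}. Our proofs do not rely on any of these results.

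Section~\ref{sec:prelim} recalls supporting lines and Uhlig's method. Section~\ref{sec:uhlig} treats the cost of that method for disk matrices and then proves the first two rates in \eqref{eq:rates}. The third is proved in section~\ref{sec:opt}, and section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $A\ne0$, and we scale $A$ so that $r(A)=1$. Points of $W(A)$ on the unit circle are called \emph{outermost}. The \emph{support function} of $W(A)$ is
\begin{equation}
 p(\phi)\coloneqq\max_{z\in W(A)}\Re(\e^{-\iu\phi}z)
 =\lambda_{\max}\bigl(\tfrac12(\e^{-\iu\phi}A+\e^{\iu\phi}A^*)\bigr),
\end{equation}
and the \emph{supporting line} with outer normal $\e^{\iu\phi}$ is
\begin{equation}\label{eq:line}
 L_\phi\coloneqq\{z\in\C:\Re(\e^{-\iu\phi}z)=p(\phi)\}.
\end{equation}
(In \cite{Mit23}, this line is indexed by $\theta=-\phi$.) A \emph{corner} of $W(A)$ is a point of $W(A)$ that lies on two distinct supporting lines. We use two standard facts.

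\begin{enumerate}[leftmargin=30pt,label=(A\arabic*)]
\item $W(A)$ is compact and convex \cite[chapter~1]{HJ91}. Hence $p$ is continuous, and each point outside $W(A)$ lies on $L_\phi$ for exactly two values of $\phi$ modulo $2\pi$.
\item If $W(A)$ has interior points, then each of its corners is the common endpoint of two line segments in $\partial W(A)$; see \cite{Don57} and \cite[Theorem~2.1]{SW18}.
\end{enumerate}
Fact (A2) is needed only for the statement about corners, and not for the rates \eqref{eq:rates}.

A cutting-plane method maintains a convex polygon $\G_j\supseteq W(A)$ bounded by $j$ supporting lines, together with a point of $W(A)$ on each line. Let $l_j$ be the largest modulus of these points and $u_j$ the largest modulus of a corner of $\G_j$. Then $l_j\le r(A)\le u_j$, and the method stops once $\eps_j\coloneqq(u_j-l_j)/l_j$ is at most a tolerance $\tau>0$. \emph{Uhlig's cut} of a corner $c$ of $\G_j$ adds the line $L_{\Arg c}$, and \emph{Uhlig's method} always applies this cut to a corner of modulus $u_j$.

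\section{Analysis of Uhlig's method}\label{sec:uhlig}

\subsection{The cost for disk matrices}

We call $A$ a \emph{disk matrix} if $W(A)$ is a disk centered at the origin. Mitchell's result for this case \cite[Theorem~4.1]{Mit23} already has a short proof, and we include essentially that argument for completeness. Nothing later depends on it.

\begin{theorem}[Mitchell]\label{thm:disk}
Let $A$ be a disk matrix and let $\G_j$ be a regular polygon, $j\ge3$. Set $N\coloneqq\pi/\arcsec(1+\tau)$, and let $\G_k$ arise from $\G_j$ by adding supporting lines. Then
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $\eps_j=\sec(\pi/j)-1$;
\item $\eps_j\le\tau$ implies $j\ge\lceil N\rceil$;
\item $\eps_k<\eps_j$ implies $k\ge2j$;
\item if the lines are added by Uhlig's method, $\eps_k\le\tau<\eps_j$ implies $k\ge j\,2^{\lceil\log_2(N/j)\rceil}$.
\end{enumerate}
\end{theorem}

\begin{proof}
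Tangents to the unit circle with angles $\phi$ and $\phi+\delta$, $0<\delta<\pi$, meet at $\e^{\iu(\phi+\delta/2)}\sec(\delta/2)$. So if $\Delta$ is the largest gap between consecutive angles of $\G_k$, then $\eps_k=\sec(\Delta/2)-1$. This gives (i) and (ii). It also gives (iii), since lowering $\Delta$ requires a new angle in each of the $j$ initial gaps. Uhlig's cuts bisect gaps, so in (iv) we have $\Delta=2\pi/(j2^d)$ for an integer $d$. Then $k\ge2\pi/\Delta=j2^d$, while $\eps_k\le\tau$ says that $j2^d\ge N$.
\end{proof}

\subsection{Local convergence of Uhlig's cuts}

We work in the setting of \cite[Assumptions~4.3 and~4.4]{Mit23}, with corners also admitted.

\begin{assumption}\label{asm}
The point $b_\star=1$ is outermost in $W(A)$. Either it is a corner, and we set $\mu\coloneqq0$, or $\partial W(A)$ is twice continuously differentiable at $b_\star$, and $\mu$ is its radius of curvature there. The current polygon has consecutive supporting lines $L_0$ and $L_{\phi_0}$, where $\phi_0\in(0,\pi)$.
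\end{assumption}

Any outermost point can be moved to $1$ by a rotation, and negative angles are handled by replacing $A$ with $A^*$. In the smooth case, $\mu\in(0,1]$ because $W(A)$ lies in the unit disk, and near $b_\star$ the set $W(A)$ is the region on and to the left of a curve
\begin{equation}\label{eq:osc}
 \Re z=1-\frac{(\Im z)^2}{2\mu}+o\bigl((\Im z)^2\bigr).
\end{equation}
As in \cite{Mit23}, we follow the corners that successive cuts create on $L_0$. That is, $c_k$ is the intersection of $L_0$ and $L_{\phi_k}$, and cutting $c_k$ produces the next line $L_{\phi_{k+1}}$. The process stops if $c_k=b_\star$.

Since $W(A)$ contains $1$ and lies in the unit disk, $\cos\phi\le p(\phi)\le1$. For $\phi\in(0,\pi)$, we can therefore define $m(\phi)\in[0,1]$ by
\begin{equation}\label{eq:m}
 p(\phi)=\cos\phi+m(\phi)(1-\cos\phi).
\end{equation}
If $m(\phi)=0$, then $b_\star$ lies on both $L_0$ and $L_\phi$. Thus $m>0$ unless $b_\star$ is a corner.

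\begin{keyremark}\label{key}
Let $D_a$ be the closed disk with radius $a$ and center $1-a$. Its support function is $\cos\phi+a(1-\cos\phi)$, attained at the point $1-a+a\e^{\iu\phi}$. So $m(\phi)$ is the radius of the disk in this family that is supported by $L_\phi$.
\end{keyremark}

\begin{example}\label{ex}
Mitchell's model \cite[Example~4.6]{Mit23} is, after scaling, a matrix $M$ with $W(M)=D_\mu$, such as $M=\begin{bsmallmatrix}1-\mu&2\mu\\0&1-\mu\end{bsmallmatrix}$. For it, $m(\phi)=\mu$ for all $\phi$.
\end{example}

The next lemma is the only extra step needed for general matrices.

\begin{lemma}\label{lem:m}
Under Assumption~\ref{asm}, $m(\phi)\to\mu$ as $\phi\downarrow0$. If $b_\star$ is a corner, then $m(\phi)=0$ for all small $\phi>0$.
\end{lemma}

\begin{proof}
In the smooth case, let $0<a<\mu<a'$. The boundaries of $D_a$ and $D_{a'}$ satisfy \eqref{eq:osc} with $a$ and $a'$ in place of $\mu$, so $D_a\subseteq W(A)\subseteq D_{a'}$ within some neighborhood of $1$. Choose $z_\phi\in W(A)\cap L_\phi$. Since $|z_\phi-\e^{\iu\phi}|^2\le2-2p(\phi)\to0$, we have $z_\phi\to1$. For small $\phi$, it follows that $1-a+a\e^{\iu\phi}\in W(A)$ and $z_\phi\in D_{a'}$. By Key Remark~\ref{key}, this gives $a\le m(\phi)\le a'$, and so $m(\phi)\to\mu$.

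If $b_\star$ is a corner, then $W(A)$ lies in a cone with apex $1$ spanned by at most two other points $w\in W(A)$. This follows from (A2), and is trivial if $W(A)$ is a segment or a point. As $|w|\le1$ and $w\ne1$, we have $\Re(w-1)<0$. For small $\phi$, we still have $\Re(\e^{-\iu\phi}(w-1))<0$, and so $p(\phi)=\cos\phi$.
\end{proof}

Substituting $z=1+\iu y$ into \eqref{eq:line} and using \eqref{eq:m} gives $y\sin\phi=m(\phi)(1-\cos\phi)$. Whatever cutting rule is used, the corners are therefore
\begin{equation}\label{eq:c}
 c_k=1+\iu\, m(\phi_k)\tan\tfrac12\phi_k,
 \qquad\text{and so}\qquad
 0\le\Arg c_k\le\tfrac12\phi_k.
\end{equation}
If $\mu>0$ and $\phi_k\to0$, then Lemma~\ref{lem:m} also gives
\begin{equation}\label{eq:mod}
 |c_k|-1=\frac{(\Im c_k)^2}{|c_k|+1}\sim\frac{\mu^2}{8}\,\phi_k^2 .
\end{equation}
We now obtain \cite[Theorems~4.8 and~4.9]{Mit23} for general matrices.

\begin{theorem}\label{thm:uhlig}
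Under Assumption~\ref{asm}, apply Uhlig's cuts to the corners $c_k$.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item If $\mu>0$, then $\phi_k\to0$ Q-linearly with rate $\mu/2$, and $|c_k|\to r(A)$ Q-linearly with rate $\mu^2/4$.
\item If $b_\star$ is a corner, then $c_k=b_\star$ for some finite $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uhlig's cut sets $\phi_{k+1}=\Arg c_k$. By \eqref{eq:c}, $\phi_{k+1}\le\phi_k/2$ and
\begin{equation}\label{eq:uhlig}
 \tan\phi_{k+1}=m(\phi_k)\tan\tfrac12\phi_k .
\end{equation}
If $\mu>0$, then $m>0$, so the angles stay positive and tend to zero. Dividing \eqref{eq:uhlig} by $\phi_k$ and using Lemma~\ref{lem:m} gives $\phi_{k+1}/\phi_k\to\mu/2$. By \eqref{eq:mod}, the rate of the moduli is the square of this. At a corner, the angles are at least halved at every step, so by Lemma~\ref{lem:m} we reach $m(\phi_k)=0$, that is, $c_k=1$.
\end{proof}

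Part (ii) sharpens the Q-superlinear convergence at corners stated in \cite{Mit23}. The iteration counts given there use a bound at every step, and this also follows from \eqref{eq:c}. Since $\cos\phi_{k+1}=1/|c_k|$, we have $\tan^2\frac12\phi_{k+1}=(|c_k|-1)/(|c_k|+1)$, and hence
\[
 |c_{k+1}|-1=\frac{m(\phi_{k+1})^2\,(|c_k|-1)}{(|c_k|+1)(|c_{k+1}|+1)}
 \le\frac{m(\phi_{k+1})^2}{4}\,(|c_k|-1).
\]
So each cut multiplies $|c_k|-1$ by at most $1/4$ in general, and by at most $\mu^2/4$ for Example~\ref{ex}.

\section{Analysis of the optimal cut}\label{sec:opt}

\subsection{Optimal cuts as a chain of chords}

Besides $c_{k+1}$, cutting $c_k$ creates a second corner $\hat c_{k+1}$, where $L_{\phi_k}$ meets $L_{\phi_{k+1}}$. Mitchell's optimal cut \cite[section~5.1]{Mit23} places this corner on the unit circle, so that it never has to be refined. Precisely, let $d_k$ be the point of modulus one on $L_{\phi_k}$ that is nearest to $c_k$. The \emph{optimal cut} $L_{\phi_{k+1}}$ is the other supporting line through $d_k$.

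\begin{assumption}\label{asm:opt}
Assumption~\ref{asm} holds with $\mu\in(0,1)$, and no outermost point of $W(A)$ has its argument in $(0,\phi_0]$.
\end{assumption}

The last condition says that $p<1$, or equivalently $m<1$, on $(0,\phi_0]$. Given $\mu<1$, it holds for all small $\phi_0$ by Lemma~\ref{lem:m}. For Example~\ref{ex}, it holds for every $\phi_0\in(0,\pi)$. Thus we cover the setting of \cite[Theorem~5.4]{Mit23}, which is that example with $\mu\in(0,1)$ and $\phi_0<\pi/2$.

Define the continuous function $\alpha(\phi)\coloneqq\arccos p(\phi)$. By \eqref{eq:line}, the line $L_\phi$ meets the unit circle at the points
\begin{equation}\label{eq:ends}
 \e^{\iu(\phi-\alpha(\phi))}\qquad\text{and}\qquad\e^{\iu(\phi+\alpha(\phi))}.
\end{equation}
Equation \eqref{eq:m} now reads $1-\cos\alpha(\phi)=(1-m(\phi))(1-\cos\phi)$. Under Assumption~\ref{asm:opt}, this and Lemma~\ref{lem:m} give
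\begin{equation}\label{eq:alpha}
 0<\alpha(\phi)<\phi\ \text{ on }(0,\phi_0],
 \qquad\text{and}\qquad
 \lim_{\phi\downarrow0}\frac{\alpha(\phi)}{\phi}=\sigma\coloneqq\sqrt{1-\mu}.
\end{equation}
The following lemma says that each chord begins where the previous one ends.

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{asm:opt}, all optimal cuts are well defined, $0<\phi_{k+1}<\phi_k$, and
\begin{equation}\label{eq:chain}
 \phi_{k+1}+\alpha(\phi_{k+1})=\phi_k-\alpha(\phi_k).
\end{equation}
\end{lemma}

\begin{proof}
Suppose inductively that $\phi_k\in(0,\phi_0]$, and let $\psi\coloneqq\phi_k-\alpha(\phi_k)\in(0,\phi_k)$. The two points \eqref{eq:ends} on $L_{\phi_k}$ are mirror images in the line $\R\e^{\iu\phi_k}$. By \eqref{eq:c}, $c_k$ is on the same side of that line as $\e^{\iu\psi}$, so $d_k=\e^{\iu\psi}$. The function $\phi+\alpha(\phi)$ vanishes at $0$ and exceeds $\psi$ at $\psi$, so it equals $\psi$ at some $\phi'\in(0,\psi)$. By \eqref{eq:ends}, $L_{\phi'}$ passes through $d_k$. As $d_k\notin W(A)$ by assumption, (A1) shows that $\phi_k$ and $\phi'$ are the only such angles. Hence $\phi_{k+1}=\phi'$.
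\end{proof}

\subsection{Local convergence of optimal cuts}

We now obtain \cite[Theorem~5.4]{Mit23} for general matrices, along with the rate of the moduli.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{asm:opt}, apply optimal cuts to the corners $c_k$. Then $\phi_k\to0$ Q-linearly with rate
\begin{equation}\label{eq:q}
 q\coloneqq\frac{1-\sqrt{1-\mu}}{1+\sqrt{1-\mu}}=\frac{2(1-\sqrt{1-\mu})}{\mu}-1,
\end{equation}
and $|c_k|\to r(A)$ Q-linearly with rate $q^2$.
\end{theorem}

\begin{proof}
The angles decrease to a limit. By \eqref{eq:chain}, $\alpha$ vanishes at this limit, which is therefore zero by \eqref{eq:alpha}. Rearranging \eqref{eq:chain} gives
\[
 \frac{\phi_{k+1}}{\phi_k}
 =\frac{1-\alpha(\phi_k)/\phi_k}{1+\alpha(\phi_{k+1})/\phi_{k+1}}
 \longrightarrow\frac{1-\sigma}{1+\sigma}=\frac{2}{1+\sigma}-1 .
\]
Since $\mu=(1-\sigma)(1+\sigma)$, this is \eqref{eq:q}. The rate of the moduli follows from \eqref{eq:mod}.
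\end{proof}

The chords also show when Uhlig's cuts leave the additional corners that optimal cuts are designed to avoid.

\begin{corollary}\label{cor}
Under Assumption~\ref{asm} with $\mu\in(0,1)$, apply Uhlig's cuts to the corners $c_k$. For all large $k$, we have $|\hat c_{k+1}|<r(A)$ if $\mu<2\sqrt2-2$, and $|\hat c_{k+1}|>r(A)$ if $\mu>2\sqrt2-2$.
\end{corollary}

\begin{proof}
The chord on $L_{\phi_k}$ has endpoints with arguments $\psi_k^\pm\coloneqq\phi_k\pm\alpha(\phi_k)\sim(1\pm\sigma)\phi_k$. By Theorem~\ref{thm:uhlig}, $0<\psi_{k+1}^\pm<\psi_k^\pm<\pi$ for large $k$, and
\[
 \frac{\psi_{k+1}^+}{\psi_k^-}\longrightarrow\frac{\mu}{2}\cdot\frac{1+\sigma}{1-\sigma}=\frac{(1+\sigma)^2}{2}.
\]
If $\mu<2\sqrt2-2$, this limit exceeds one. The endpoints of consecutive chords then eventually interlace, so the chords cross inside the circle. If $\mu>2\sqrt2-2$, the limit is less than one. The chords are then eventually disjoint, so their lines meet outside the circle.
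\end{proof}

The value $2\sqrt2-2\approx0.828$ is consistent with the jump in the cost of Uhlig's cuts that was observed numerically near $\mu\approx0.84$ in \cite[section~5.3]{Mit23}.

\section{Conclusion}\label{sec:conclusion}

Mitchell's three local rates follow from the limit $m(\phi)\to\mu$ and the exact recursions \eqref{eq:uhlig} and \eqref{eq:chain}. The argument applies to the given matrix rather than to a circular model, and at a smooth outermost point it uses no regularity beyond the expansion \eqref{eq:osc}. As in \cite{Mit23}, the rates concern exact cuts applied to the corners on a known supporting line through an outermost point. They do not by themselves bound the total cost of a cutting-plane method.

\end{document}
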